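# Spurious eigenvectors of SpecNet2 can persist up to nearly linear width

Claude

*Autonomous unpublished manuscript*

## Abstract

SpecNet2 (Chen, Li and Cheng, 2022) computes a spectral embedding by minimizing an orthogonalization-free objective. When the embedding is a free array, the objective has no spurious local minimizers and mini-batch gradient descent converges globally. We show that under network parametrization, both guarantees can fail until there is nearly one neuron per sample. The example is the one-dimensional embedding of a Gaussian kernel graph on $n$ points forming two linearly separable clusters. Its eigengap is $1/\mathrm{polylog}(n)$, and $O(\log n)$ ReLUs represent the desired eigenvector exactly.

Consider a one-hidden-layer ReLU network with a skip connection, mean-field scaling, Gaussian initial weights, and a zero or small initial readout. At every width between $\mathrm{polylog}(n)$ and $n^{1-\varepsilon}$, training all layers with one sufficiently small stepsize converges with high probability to a wrong eigenvector, which is independent of the cluster labels. If the hidden weights are trained sufficiently slowly, the failure extends to width $o(n/\log n)$ and to any architecture whose last hidden layer, near initialization, is smooth, has constant rank and spans the affine functions. In this slow regime, width $n\,\mathrm{polylog}(n)$ suffices for the ReLU network, so the bound is tight up to logarithmic factors.

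## 1 Introduction

A spectral embedding assigns to each of $n$ samples its entries in a few eigenvectors of a graph Laplacian. Spectral networks replace this table by a neural network, in the hope that a model much smaller than the dataset can store the embedding and extend it to new samples. SpecNet2 [2] trains the network on an unconstrained quartic objective. For the table, its authors prove that every local minimizer gives the leading eigenvectors, and that their mini-batch iteration finds one from almost every initial point. They leave the network case open.

A last hidden layer with $n$ independent features is a table in another basis. The question is whether a much smaller network is enough, provided that it can represent the eigenvector. We construct a dataset on which, in the training regimes below, almost no saving is possible.

The obstruction comes from the eigenproblem. In regression, a network that has not found the target has a nonzero residual, and this residual drives feature learning. In the eigenproblem, the residual vanishes at every suitably scaled eigenvector, including the wrong ones. For a table, the wrong eigenvectors are strict saddles. For a network, escape requires an available direction with a larger Rayleigh quotient. Correlation with the right eigenvector is not enough: the features must already approximate it accurately.

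Our results concern one nontrivial eigenvector, which is the setting of two-way spectral clustering.

- **Landscape.** Take any architecture with $p$ features and a linear output layer. Fix hidden weights near which the features are smooth, have constant rank and span the affine functions. For all but a fraction $O(p\log n/n)$ of the orientations of our dataset, every local minimizer with these hidden weights is a wrong eigenvector. Such minimizers exist and attract open sets of parameters.

- **A nearly sharp width threshold.** With a sufficiently small stepsize and sufficiently slow hidden layers, training reaches such a minimizer from almost every output layer. For a Gaussian ReLU network with a skip connection, failure gives way to success at a width between $n/\log n$ and $n\log^{10}n$, up to constants.

- **Failure with equal stepsizes.** For that ReLU network, slow hidden layers are unnecessary. With mean-field scaling, a small initial readout and one small stepsize for all layers, training fails with high probability at all widths from $\mathrm{polylog}(n)$ to $n^{1-\varepsilon}$.

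These statements describe the limit of training, so more iterations do not help.

Section 2 gives background. Sections 3 and 4 define the dataset and the networks. Section 5 states the results, Section 6 discusses their scope, and Section 7 contains the proofs.

## 2 Background

### 2.1 Graph Laplacian and spectral embedding

Let $W$ be a symmetric affinity matrix on a dataset $X$ of size $n$, with degree matrix $D$. We regard vectors as functions on $X$ and set

$$\pi_x=\frac{D_{xx}}{\operatorname{tr}D},\qquad \langle y,z\rangle=\sum_{x\in X}\pi_x\,y(x)z(x),\qquad \|y\|^2=\langle y,y\rangle .$$

The random walk matrix $P=D^{-1}W$ is self-adjoint for this inner product. Removing its trivial eigenvalue gives the operator $Ay=Py-\langle y,1\rangle 1$. The one-dimensional spectral embedding is the leading eigenvector of $A$.

We write $|\cdot|$ for the Euclidean norm of parameters, and $c,C$ for positive absolute constants that may change between occurrences.

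### 2.2 Summary of SpecNet2

Scale $W$ so that $\operatorname{tr}D=n^2$. For one output, the deflated objective of [2] is $4F$, where

$$F(y)=-\tfrac12\langle y,Ay\rangle+\tfrac14\|y\|^4,\qquad r(y):=-\nabla F(y)=Ay-\|y\|^2y .$$

We call $r$ the residual. Suppose the leading eigenvalue $\lambda_\star$ of $A$ is positive and simple, with unit eigenvector $u$. By [2, Theorem 5.1], the only local minimizers of $F$ are $\pm\sqrt{\lambda_\star}\,u$. By [2, Theorem 5.6], cyclic block gradient descent with a small stepsize reaches them from almost every point of a large ball.

### 2.3 Other related works

Li, Sonthalia and García Trillos [9] prove that ReLU networks approximate Laplacian eigenvectors of manifold data, and that the landscape in output space is benign. Their experiments suggest that a suitably overparametrized network inherits this landscape, and they leave the analysis open. Li and Wu [10] prove local convergence of parametrized schemes of SpecNet2 type under a full row rank assumption on the Jacobian, which requires at least $n$ parameters. Xue et al. [17] exhibit feature suppression for the related spectral contrastive loss. Their examples are minimum-norm global minimizers of linear models, whereas ours are nonglobal limits of training. We know of no earlier width lower bound for convergence of a spectral network to an eigenvector that it can represent.

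In supervised learning, a layer of width $n$ is known to give favorable landscapes [12], and narrow ReLU networks can have spurious minima [14]. Levin, Kileel and Boumal [8] characterize the parametrizations that preserve local minima for every cost function.

Several of our tools are established ones. Lemma 5.1 adapts the dimension argument for lower bounds on linear approximation [1, 6]. In particular, random features are known to approximate even a single ReLU poorly [18]. Those bounds concern frozen features, and we show that here they continue to constrain trainable features for all time. The perturbation argument for Theorem 5.3 is in the spirit of lazy training [3]. We also use decoupling of Gram matrices as in [16] and Hadamard powers as in [13].

## 3 A Two-Cluster Dataset

Let $k$ be a sufficiently large even integer, and write points of

$$\Omega=\{\pm\sqrt{3/2}\}\times\{\pm1\}^k$$

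as $x=(x_0,t)$. For an *orientation* $\xi\in\{\pm1\}^k$, delete the middle layer of the cube:

$$X_\xi=\{(x_0,t)\in\Omega:\ \xi\cdot t\ne0\}.$$

These datasets are reflections of one another. Their size satisfies $2^k\le n\le2^{k+1}$. Up to the normalization in Section 2.2, the affinity is the Gaussian kernel

$$W_{xx'}=q^{|x-x'|^2/4},\qquad q=k^{-6}.$$

Define

$$f=\operatorname{sign}(\xi\cdot t),\qquad g=\operatorname{sign}(x_0),\qquad \gamma=q^{3/2}=k^{-9},\qquad \lambda=\frac{1-\gamma}{1+\gamma}.$$

The function $f$ labels the two clusters. The function $g$ describes a competing, more strongly connected cut. By symmetry, $f$ and $g$ are independent uniform signs under $\pi$.

**Proposition 3.1.** *The two largest eigenvalues of $A$ are $\lambda_\star\ge1-2k^{-10}$ and $\lambda$, and $\lambda_\star-\lambda\ge\gamma$. The eigenvector for $\lambda$ is $g$. The unit eigenvector $u$ for $\lambda_\star$, with a suitable sign, satisfies $\|u-f\|^2\le Ck^{-3}$. It is represented exactly by a one-hidden-layer network with $k$ ReLUs and an output bias.*

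Thus the true embedding classifies all but $O(k^{-3})$ of the samples correctly, while any classifier based on $g$ has accuracy exactly $1/2$.

## 4 Neural network parametrization and training

### 4.1 Network parametrization

A network with $p$ features and a linear output layer has the form

$$y_\theta(x)=\vartheta\cdot\phi(w;x),\qquad \theta=(\vartheta,w),\qquad \vartheta\in\mathbb R^p .$$

The feature map $\phi$ may have any depth and any number of hidden weights $w$. Let $V(w)$ be the span of its $p$ components, and let $L(\theta)=F(y_\theta)$.

We call $w$ *regular* if the following hold for all $w'$ in a neighborhood of $w$:

1. $\phi(w';x)$ is $C^2$ in $w'$ for every $x\in\Omega$.
2. For each $\xi$, the restriction of $V(w')$ to $X_\xi$ has constant dimension.
3. As a space of functions on $\Omega$, $V(w')$ contains $1$ and $x_0$.

For networks with ReLU or analytic activations, the first two conditions hold for almost every $w$. Indeed, off a null set the features are locally analytic, and an analytic matrix has locally constant rank almost everywhere.

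The third condition holds whenever there is an affine skip connection. It also holds for a plain one-hidden-layer ReLU network that has $k+2$ generic units strictly active on all of $\Omega$. With weights $N(0,I/k)$, biases $N(0,k)$ and at least $Ck$ units, this happens with probability $1-o(1)$.

Our main example is

$$y_\theta(x)=v\cdot\tilde x+\beta\sum_{j=1}^m a_j\,\sigma(w_j\cdot\tilde x),\qquad \tilde x=(x_0,t,1),\qquad \sigma(s)=\max(s,0). \tag{1}$$

Here $\vartheta=(v,a)$, $p=m+k+2$, and $\beta>0$ is a fixed scale. We call $a$ the readout. The choice $\beta=1/m$ is the mean-field scaling used to study feature learning [11]. If $m\ge k$, the network represents the global minimizers of $F$.

### 4.2 Network training

Fix any partition of the data into batches and visit them cyclically. On a batch $\mathcal B$, with $r=r(y_\theta)$, the full evaluation scheme of [2] performs the simultaneous updates

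$$\vartheta\leftarrow\vartheta+\alpha\,\langle\mathbf 1_{\mathcal B}\,r,\phi\rangle,\qquad w\leftarrow w+\alpha\tau\,\langle\mathbf 1_{\mathcal B}\,r,\nabla_wy_\theta\rangle . \tag{2}$$

We have added a factor $\tau\in[0,1]$ for the relative stepsize of the hidden layers. Ordinary training has $\tau=1$, and a single batch gives gradient descent. At a kink of (1), any value $\sigma'(0)\in[0,1]$ may be used. Since all entries of our $W$ are positive, the neighbor evaluation scheme of [2] coincides with the full scheme.

## 5 Theoretical Analysis

We first identify the local minimizers at regular hidden weights. We then show that training reaches them, first for small $\tau$ and then for $\tau=1$.

### 5.1 Analysis of energy landscape

Let $V$ be a space of functions on $\Omega$ containing $1$ and $g$. We say that $V$ *misses* $\xi$ if, on $X_\xi$,

$$\langle y,Ay\rangle\le(1-10\gamma)\|y\|^2\qquad\text{for all }y\in V\text{ with }y\perp g. \tag{3}$$

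**Lemma 5.1.** *If $\dim V\le p$, then $V$ misses all but a fraction $Cpk/n$ of the orientations.*

**Theorem 5.2.** *Let $w$ be regular.*

1. *If $V(w)$ misses $\xi$, then $(\vartheta,w)$ is a local minimizer of $L$, jointly in all parameters, if and only if its output is $\pm\sqrt\lambda\,g$. This case covers all but a fraction $Cpk/n$ of the orientations.*
2. *If $V(w)$ contains every function on $X_\xi$, the same equivalence holds with output $\pm\sqrt{\lambda_\star}\,u$.*

The minimizers in the first case are spurious whenever the architecture can represent $u$, or even $f$. Two ReLUs and an output bias suffice for $f$.

**Remark 1.** Replace $\sigma$ by $\tanh$ in (1). In the first case, Theorem 5.2 gives spurious local minimizers with all $a_j=0$. In least-squares regression with the same network, a local minimizer with even one $a_j=0$ has zero loss. Indeed, a small change of $w_j$ gives another local minimizer, so the residual is orthogonal to $\tanh(w_j\cdot\tilde x)$ for an open set of $w_j$. By analyticity and universal approximation, it vanishes. This standard argument (compare [5]) also makes the spectral residual vanish, but there a zero residual does not imply optimality.

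### 5.2 Convergence with slow hidden layers

**Theorem 5.3.** *Let $w^0$ be regular and fall under one of the two cases of Theorem 5.2. Let $\pm y^\star$ be the corresponding outputs.*

1. *Each local minimizer $(\vartheta,w^0)$ has a neighborhood from which (2) converges to a point with the same output, for all $\tau\in[0,1]$ and all sufficiently small $\alpha$.*
2. *For almost every $\vartheta^0$, there is $\epsilon_0>0$ such that (2), started at $(\vartheta^0,w^0)$ with $0<\alpha,\tau\le\epsilon_0$, converges to a point with output $\pm y^\star$.*

When the second conclusion holds, we say that *slow training ends at* $\pm y^\star$.

**Corollary 5.4 (Width Threshold).** *Let $\vartheta^0$ have a density and be independent of $w^0$.*

1. *For every architecture as in Section 4.1 and every distribution of $w^0$, there is an orientation for which slow training ends at $\pm\sqrt\lambda\,g$ with probability at least*
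$$\Pr[w^0\text{ is regular}]-Cpk/n .$$
2. *Consider (1) with independent $w_j^0\sim N(0,I/k)$, and any orientation. Slow training ends at $\pm\sqrt\lambda\,g$ with probability at least $1-C(m+k)k/n$. If $m\ge nk^{10}$, it ends at $\pm\sqrt{\lambda_\star}\,u$ with probability at least $1-C/k$.*

### 5.3 Convergence with equal stepsizes

For $\tau=1$, we must bound the total motion of the hidden weights over infinite time. The key estimate says that random ReLU features remain quantitatively independent almost up to the dimension of the whole function space.

**Lemma 5.5.** *Fix $\varepsilon>0$ and an orientation. Let $m\le n^{1-\varepsilon}$, and let the $w_j\sim N(0,I/k)$ be independent. With probability $1-o(1)$ as $k\to\infty$,*

$$\Big\|v\cdot\tilde x+\sum_{j=1}^m a_j\sigma(w_j\cdot\tilde x)\Big\|\ge k^{-4}|a|\qquad\text{for all }v,a.$$

**Theorem 5.6 (Convergence to a Wrong Eigenvector).** *Fix $\varepsilon>0$ and an orientation. Consider (1) with*

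$$m\le n^{1-\varepsilon},\qquad \beta\sqrt m\le k^{-60},$$

*and independent $v^0,w_1^0,\dots,w_m^0\sim N(0,I/k)$. With probability $1-o(1)$, the following holds. For every $a^0$ with $|a^0|\le k^{-60}$, every batch partition and every sufficiently small $\alpha$, iteration (2) with $\tau=1$ converges to a local minimizer with output $\pm\sqrt\lambda\,g$. The entire path of the hidden weights has length less than $k^{-14}$.*

The theorem covers $\beta=1/m$ for all $k^{120}\le m\le n^{1-\varepsilon}$. Hence a width exponential in the dimension can fail although width $k$ represents the solution. The powers of $k$ have not been optimized.

## 6 Discussion

The guarantees of [2] do not extend to networks under the sole assumption that the eigenvector is representable. On our dataset the eigengap is inverse polylogarithmic and a hyperplane separates the clusters. Yet the networks above need nearly as many features as the table has entries. For slow training, this requirement is sharp up to logarithmic factors.

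The scope of the results is limited in several ways. The wrong eigenvector must remain exactly representable as the hidden weights move. Theorem 5.6 uses a small readout and a scaling in which the skip connection learns faster than the ReLU branch. The matching upper bound is proved only for slow training. Also, the excess loss is only of order $\gamma$, although the embedding contains no information about the clusters. Large stepsizes, adaptive optimizers such as Adam, and embeddings with extra output coordinates are not treated here.

## 7 Proofs

### 7.1 Proof of Proposition 3.1

The kernel factors over $x_0$ and $t$, so $P=P_0\otimes P_1$. The factor $P_0$ has eigenvectors $1,g$ with eigenvalues $1,\lambda$. The factor $P_1$ is the walk on $\{t:\xi\cdot t\ne0\}$ with weight $q^j$ at Hamming distance $j$. Its degrees lie in $[1,(1+q)^k]\subset[1,2]$, and therefore $\pi_x\ge2^{-k-2}$. Gaussian kernels are positive semidefinite, so $P_0,P_1\succeq0$ and $0\preceq A\preceq I$.

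We use [4, Theorem 1.1]: if a monotone subset $M$ of the cube has density $\rho$, then every $B\subset M$ with $|B|\le|M|/2$ is joined to $M\setminus B$ by at least $\rho|B|/16$ cube edges.

After sign changes, each of the sets $\{\pm\xi\cdot t>0\}$ is monotone, with density at least $1/4$. Its induced graph has degree at most $k$. By Cheeger's inequality, its combinatorial Laplacian has gap at least $c/k$. Keeping only these edges, each of weight $q$, gives

$$\langle z,(I-P_1)z\rangle\ge ck^{-7}\operatorname{dist}(z,\operatorname{span}\{1,f\})^2. \tag{4}$$

A step that changes $f$ flips at least two coordinates. Hence

$$\langle f,(I-P_1)f\rangle\le2\sum_{j\ge2}\binom kjq^j\le2k^{-10}.$$

By the minimax principle, the second eigenvalue $\lambda_\star$ of $P_1$ is at least $1-2k^{-10}$, and the third is at most $1-ck^{-7}$. Since $1-2\gamma\le\lambda\le1-\frac32\gamma$, the claims about the spectrum of $A$ follow. Expanding $f$ in eigenvectors gives $ck^{-7}(1-\langle u,f\rangle^2)\le2k^{-10}$, which bounds $\|u-f\|$.

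Permutations of the variables $\xi_it_i$ preserve $P_1$ and $f$. They preserve $u$ as well, because $\lambda_\star$ is simple and $\langle u,f\rangle\neq0$. Thus $u$ is a function of $\xi\cdot t$, which takes $k$ values. Piecewise linear interpolation uses at most $k$ ReLUs. ∎

For later use, $I-P\succeq I\otimes(I-P_1)$ and (4) imply

$$\langle y,(I-P)y\rangle\ge ck^{-7}\operatorname{dist}(y,\operatorname{span}\{1,g,f,fg\})^2. \tag{5}$$

### 7.2 Proof of Lemma 5.1

Let

$$H=\{(x_0,t)\in\Omega:\ \xi\cdot t\equiv2\pmod 4\}\subset X_\xi .$$

This condition fixes the value of $\prod_i\xi_it_i$. So only two sets $H$ occur, each for $2^{k-1}$ orientations. Fix one of them, and let $(\cdot,\cdot)_H$ be the inner product for the uniform probability on $H$. Since $|H|=2^k$ and $\pi_x\ge2^{-k-2}$,

$$\|y\|_H\le2\|y\|. \tag{6}$$

The function $\psi_\xi=\sin(\pi\,\xi\cdot t/4)$ equals $\pm1$ on $H$ and vanishes elsewhere. The average of $\psi_\xi\psi_{\xi'}$ over $\Omega$ is

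$$\frac12\prod_i\cos\frac{\pi(\xi_i-\xi_i')}4-\frac12\prod_i\cos\frac{\pi(\xi_i+\xi_i')}4,$$

which is zero unless $\xi'=\pm\xi$. Taking one orientation from each pair $\pm\xi$, the functions $\psi_\xi$ and $g\psi_\xi$ are therefore orthonormal on $H$. If $\Pi$ is the orthogonal projection onto $V|_H$, then

$$\sum_\xi\big(\|\Pi\psi_\xi\|_H^2+\|\Pi(g\psi_\xi)\|_H^2\big)\le2p. \tag{7}$$

Next put $p_l=2^{-k}\binom k{k/2+l}$. Then

$$\kappa:=(f,\psi_\xi)_H=4\sum_{l=1,5,9,\dots}(p_l-p_{l+2})\ge ck^{-1/2}.$$

To see the inequality, note that all terms are nonnegative. For $\sqrt k\le l\le2\sqrt k$, we have $p_l\ge ck^{-1/2}$ and $p_{l+1}/p_l\le1-2l/k$, so each such term is at least $c/k$.

By (7), all but a fraction $Cpk/n$ of the orientations have their summand at most $\kappa^2/16$. Fix such an orientation and a unit vector $y\in V$ orthogonal to $1$ and $g$. Write $y=b_1f+b_2fg+z$, with $z$ orthogonal to $1,g,f,fg$. Testing against $\psi_\xi$ and $g\psi_\xi$, and using (6), gives

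$$\kappa|b|\le\kappa/2+2\|z\|.$$

Since $1\le|b|+\|z\|$ and $\kappa\le1$, we obtain $\|z\|\ge\kappa/6$. Now (5) yields

$$\langle y,Ay\rangle\le1-ck^{-8}\le1-10\gamma .$$

Adding a constant to $y$ preserves $\langle y,Ay\rangle$ and cannot decrease its norm. This proves (3). ∎

### 7.3 Proof of Theorem 5.2

Let $\bar u$ be a unit eigenvector of $A$ with eigenvalue $\mu\in[1/2,1]$. Say that $\bar u$ *dominates* a subspace $V$ if $\bar u\in V$ and

$$\langle z,Az\rangle\le(\mu-\gamma)\|z\|^2\qquad\text{for all }z\in V,\ z\perp\bar u .$$

Assume this, and put $y^\star=\pm\sqrt\mu\,\bar u$. For $y=y^\star+e\in V$ with $\|e\|\le1$, expansion gives

$$r(y)=(A-\mu)e-2\langle y^\star,e\rangle y^\star+R,\qquad\|R\|\le4\|e\|^2 .$$

Consequently, whenever $\|e\|\le\gamma/8$,

$$\|r(y)\|\le4\|e\|,\qquad \langle e,r(y)\rangle\le-\frac\gamma2\|e\|^2,\qquad \frac\gamma4\|e\|^2\le F(y)-F(y^\star)\le2\|e\|^2. \tag{8}$$

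The last pair of bounds follows by integrating along the segment from $y^\star$ to $y$.

Any other critical point $y$ of $F|_V$ is zero or an eigenvector, with eigenvalue $\|y\|^2$, of the compression of $A$ to $V$. It is orthogonal to $\bar u$ and satisfies $\|y\|^2\le\mu-\gamma$. The second derivative in direction $\bar u$ is then $\|y\|^2-\mu\le-\gamma$, so it is a strict saddle.

In the first case of the theorem, constant rank implies that $V(w')$ varies continuously near $w$. Since it contains $g$ and $1-10\gamma<\lambda-\gamma$, the vector $g$ dominates $V(w')$ for all nearby $w'$. In the second case, $u$ dominates $V(w')$ by Proposition 3.1.

In either case, (8) shows that parameters with output $y^\star$ are joint local minimizers. Conversely, the output of a joint local minimizer locally minimizes $F|_{V(w)}$, so it cannot be a strict saddle. ∎

### 7.4 Proofs of Theorem 5.3 and Corollary 5.4

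We first describe one pass through the batches, called an epoch. Write $O_*(\cdot)$ for bounds whose constants may depend on the data, the network and a fixed compact set of parameters, but not on $\alpha$ or $\tau$.

A batch step moves $\theta$ by $O_*(\alpha\|r\|)$, and $r$ is Lipschitz in $\theta$. Hence, throughout an epoch, $\theta$ and $r$ stay within $O_*(\alpha\|r\|)$ of their initial values. Summing over batches gives

$$\vartheta^+=\vartheta+\alpha\langle r,\phi\rangle+O_*(\alpha^2\|r\|). \tag{9}$$

This also holds at the kinks of (1). Where $\phi$ is $C^2$, we similarly have $w^+=w-\alpha\tau\nabla_wL+O_*(\alpha^2\|r\|)$, and therefore

$$L(\theta^+)\le L(\theta)-\alpha|\langle r,\phi\rangle|^2+O_*(\alpha^2\|r\|^2). \tag{10}$$

*Proof of Theorem 5.3.* Take a small closed ball around the local minimizer on which (8) holds, with $e=y_\theta-y^\star\in V(w)$. By constant rank, the smallest nonzero singular value of $\vartheta\mapsto y_\theta$ is at least some $s_0>0$ on this ball. By (8), the projection of $r$ onto $V(w)$ has norm at least $\gamma\|e\|/2$. Thus

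$$|\langle r,\phi\rangle|\ge s_0\gamma\|e\|/2.$$

By (8) and (10), the excess loss $E=L-F(y^\star)$ contracts by a factor $1-c_*\alpha$ per epoch, with $c_*>0$ independent of $\tau$ and of small $\alpha$. Each epoch moves $\theta$ by $O_*(\alpha\sqrt E)$. The total path length is therefore $O_*(\sqrt{E_0})$, where $E_0$ is the initial excess. From a sufficiently small concentric ball, the iteration stays in the first ball and converges, with $E\to0$. This proves part 1.

For part 2, freeze $w=w^0$ and consider the flow $\dot\vartheta=\langle r,\phi\rangle$. Modulo the kernel of $\vartheta\mapsto y_\theta$, it is the gradient flow of a coercive polynomial. Every trajectory converges to a critical point, by Łojasiewicz's theorem.

For a $C^1$ map with everywhere nonsingular derivative, the points converging to linearly unstable fixed points form a null set [7]. Apply this to the time-one map of the flow. By Section 7.3, almost every trajectory converges to a point with output $\pm y^\star$.

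Such a trajectory enters the neighborhood from part 1 in finite time. By (9), the iteration approximates the flow uniformly on this time interval as $\alpha,\tau\to0$. It therefore enters that neighborhood too. ∎

*Proof of Corollary 5.4.* For part 1, average Lemma 5.1 over regular $w^0$, choose an orientation, and apply Theorem 5.3.

In part 2, $w^0$ is almost surely regular. Its law is invariant under sign changes of the coordinates, so the probability that $V(w^0)$ misses $\xi$ is the same for all $\xi$. This gives the first assertion. It remains to show that $nk^{10}$ features span all functions on $X_\xi$ with probability at least $1-C/k$.

Let $\varphi=(\sigma(w_1\cdot\tilde x))_{x\in X_\xi}\in\mathbb R^n$. All vectors $\tilde x$ have the same length, and their cosines satisfy $|\rho_{xx'}|\le1-1/k$ for $x\ne x'$. The standard ReLU covariance formula is

$$\mathbb E\,\varphi_x\varphi_{x'}=\frac{|\tilde x|^2}{k}\,\Gamma(\rho_{xx'}),\qquad \Gamma(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}.$$

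We have $\Gamma(0),\Gamma'(0)>0$ and $\Gamma''(\rho)=(2\pi)^{-1}(1-\rho^2)^{-1/2}$. So all Taylor coefficients are nonnegative, and the coefficient of even order $i\ge2$ is at least $ci^{-5/2}$.

Each matrix $(\rho_{xx'}^i)$ is positive semidefinite. For $i=k^3$, its off-diagonal entries are at most $\exp(-k^2)$, so it dominates $I/2$. Hence $\mathbb E\varphi\varphi^\top\succeq2k^{-8}I$.

Also $|\varphi|^2\le3n|w_1|^2$. For a large constant $C$, the event $|w_1|>C$ thus contributes at most $k^{-8}$ to $\mathbb E|\varphi|^2$. For an orthogonal projection $\Pi$ of rank $j\ge1$, it follows that

$$2jk^{-8}\le\mathbb E|\Pi\varphi|^2\le Cn\Pr[\Pi\varphi\ne0]+k^{-8}.$$

A new feature therefore enlarges a span of codimension $j$ with probability at least $cj/(nk^8)$. The expected number of features needed for full rank is at most $Cnk^8\sum_{j\le n}1/j\le Cnk^9$. Markov's inequality and Theorem 5.3 finish the proof. ∎

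### 7.5 Proof of Lemma 5.5

We may assume $m\ge2$. Restrict to the slice $x_0=\sqrt{3/2}$, and write

$$\sqrt k\,w_j\cdot\tilde x=Z_j(t)=z_j\cdot t+b_j,\qquad z_j\sim N(0,I_k),\quad b_j\sim N(0,5/2).$$

In this proof, $(\cdot,\cdot)$ and $|\cdot|_2$ refer to the uniform probability on $\{\pm1\}^k$, and matrix norms are operator norms. On the slice, the set $H$ of Section 7.2 has indicator $\mathbf 1_H=\frac12(1\pm\prod_it_i)$. Since $\sigma(Z)=(Z+|Z|)/2$ and $\pi_x\ge2^{-k-2}$, it suffices to prove

$$\Big|\mathbf 1_H\Big(\ell+\sum_ja_j|Z_j|\Big)\Big|_2\ge4k^{-7/2}|a|\qquad\text{for all affine }\ell\text{ and all }a. \tag{11}$$

We construct one oscillating test function for each neuron. Put $\eta=\exp(-k^{1/4})$. Let $\delta\in(0,1/4)$ be a small constant depending on $\varepsilon$, chosen in Step 4.

*Step 1: a good event.* With probability $1-O(4^{-k})$, the following hold for all $j\neq l$.

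- (a) $|z_j|^2+b_j^2\le Ck$.
- (b) At most $k/2$ entries of $z_j$ have modulus below $c$, and at most $\delta k/2$ have modulus below $k^{-1/2}$.
- (c) If $k^{-1/8}\le|s|\le2^k$ and $|s'|\le2^k$, then $\prod_i|\cos(sz_{ji}+s'z_{li})|\le2\eta$. The same holds with sines.

Items (a) and (b) follow from Gaussian and binomial tail bounds and a union bound.

For (c), fix $s,s'$ and condition on $z_l$. We have $|\cos\zeta|\le\exp(-\operatorname{dist}(\zeta,\pi\mathbb Z)^2/2)$. If the product exceeds $\eta$, at least half of the angles are within $2k^{-3/8}$ of $\pi\mathbb Z$. These events are independent, and each has probability at most $Ck^{-1/4}$. The product therefore exceeds $\eta$ with probability at most

$$2^k(Ck^{-1/4})^{k/2}\le\exp(-ck\log k).$$

The same argument applies to sines. Take a union bound over $j,l$ and a grid of mesh $2^{-k}$ in $(s,s')$, which gives $\exp(O(k))$ events. Under (a), the products are $Ck$-Lipschitz, so (c) follows.

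For $\zeta\in\mathbb R^k$,

$$(\mathbf 1_H,\exp(\mathrm i\,\zeta\cdot t))=\frac12\Big(\prod_i\cos\zeta_i\pm\mathrm i^k\prod_i\sin\zeta_i\Big). \tag{12}$$

Thus $|(\mathbf 1_H,\cos(sZ_j+s'Z_l))|\le2\eta$ in the range of (c). The estimates in Steps 2 and 3 are made on the good event.

*Step 2: test functions.* Let $Q$ be the projection onto the Walsh characters $\prod_{i\in S}t_i$ with $\big||S|-k/2\big|\le\delta k$. It annihilates affine functions. It also commutes with multiplication by $\mathbf 1_H$, since multiplication by $\prod_it_i$ replaces $S$ by its complement.

Let $\omega_j$ be the smallest minimizer of $|\sum_i\cos(2\omega z_{ji})|$ over $\omega\in[k,2k]$. The average of $\sum_i\cos(2\omega z_{ji})$ over this interval has modulus at most

$$\sum_i\min\Big(1,\frac1{k|z_{ji}|}\Big)\le\delta k,$$

by (b). A continuous function attains its average, so

$$\Big|\sum_i\sin^2(\omega_jz_{ji})-k/2\Big|\le\delta k/2 .$$

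The squared moduli of the Walsh coefficients of $\exp(\mathrm i\omega_jZ_j)$ give the law of a random set containing each $i$ independently with probability $\sin^2(\omega_jz_{ji})$. By Hoeffding's inequality,

$$\chi_j:=Q\cos(\omega_jZ_j)\quad\text{satisfies}\quad|\chi_j-\cos(\omega_jZ_j)|_2\le\eta .$$

Define

$$G_{jl}=(\chi_j,\mathbf 1_H|Z_l|)=(\chi_j,h_l),\qquad h_l=\mathbf 1_HQ|Z_l|.$$

*Step 3: the entries of $G$.* Replace $\chi_j$ by $\cos(\omega_jZ_j)$, at a cost $O(\sqrt k\,\eta)$, and insert

$$|Z_l|=\frac2\pi\int_0^\infty\frac{1-\cos(sZ_l)}{s^2}\,ds .$$

The ranges $s<\sqrt\eta$ and $s>2^{k-1}$ contribute $O(k\sqrt\eta)$. On the remaining range, expand the product of cosines and apply Step 1. For $j\ne l$, this gives

$$|G_{jl}|\le Ck\sqrt\eta. \tag{13}$$

For $j=l$, only the frequencies within $k^{-1/8}$ of $\omega_j$ remain:

$$G_{jj}=-\frac1\pi\int_{|s|\le k^{-1/8}}\frac{(\mathbf 1_H,\cos sZ_j)}{(\omega_j+s)^2}\,ds+O(k\sqrt\eta).$$

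Here the sine product in (12) is at most $(Ck^{-1/8})^k$, by (a) and the arithmetic-geometric mean inequality. Hence

$$G_{jj}=-\frac{I_j+O(1/k)}{2\pi\omega_j^2},\qquad I_j=\int_{|s|\le k^{-1/8}}\mathbb E_t\cos(sZ_j)\,ds .$$

Call an index $i$ small if $|z_{ji}|\le k^{1/8}$, and let $\nu$ be the sum of $z_{ji}^2$ over small indices. At most $Ck^{3/4}$ indices are not small, so (a) and (b) give $ck\le\nu\le Ck$. Let $B$ be $b_j$ plus the remaining terms $z_{ji}t_i$. Then $\mathbb E_tB^2\le Ck$.

For $|\zeta|\le1$, we have $\exp(-\zeta^2/2-\zeta^4)\le\cos\zeta\le\exp(-\zeta^2/2)$. So the product of $\cos(sz_{ji})$ over small indices differs from $\exp(-\nu s^2/2)$ by at most $s^4k^{1/4}\nu\exp(-\nu s^2/2)$. Integration and Jensen's inequality give

$$I_j=\sqrt{2\pi/\nu}\;\mathbb E_t\exp\!\big(-B^2/(2\nu)\big)+O(k^{-5/4})\ge ck^{-1/2}.$$

Consequently,

$$|G_{jj}|\ge ck^{-5/2}. \tag{14}$$

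*Step 4: the off-diagonal operator norm.* Expectations in this step are not conditioned on the good event. The laws of $\chi_j$ and $Q|Z_j|$ are invariant under signed permutations of $t$. Their second-moment operators are therefore diagonal in the Walsh basis and constant on each degree. Their traces are at most $Ck$. Thus the second-moment operators of $\chi_j$ and $h_j$ have norm at most

$$M=Ck\Big/\min_{|i-k/2|\le\delta k}\binom ki .$$

Choose $\delta$ so small that $mM\le2^{-\varepsilon k/2}\le\eta$ for large $k$.

We use the following inequality from [15]. For independent positive semidefinite $N\times N$ matrices $T_i$,

$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2N)\,\mathbb E\max_i\|T_i\|. \tag{15}$$

Let $\Psi y=((\chi_j,y))_{j\le m}$. Since $|\chi_j|_2\le1$, (15) gives $\mathbb E\|\Psi\|^2\le Ck$.

For $J\subset[m]$, let $G_J$ retain the entries of $G$ with $j\in J$ and $l\notin J$. Conditionally on the neurons in $J$, its columns are independent. Applying (15) to their outer products gives

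$$\mathbb E\|G_J\|^2\le2mM\,\mathbb E\|\Psi\|^2+Ck\,\mathbb E\max_{l\notin J}\sum_{j\in J}G_{jl}^2 .$$

Now condition on the neurons outside $J$, and apply (15) to the diagonal matrices $\operatorname{diag}(G_{jl}^2)_{l\notin J}$ for $j\in J$. This gives

$$\mathbb E\max_{l\notin J}\sum_{j\in J}G_{jl}^2\le2mM\,\mathbb E\max_l|h_l|_2^2+Ck\,\mathbb E\max_{j\ne l}G_{jl}^2 .$$

We always have $G_{jl}^2\le|h_l|_2^2\le|z_l|^2+b_l^2$, and Gaussian tails give $\mathbb E\max_l|h_l|_2^4\le Ck^2$. Use (13) on the good event and Cauchy–Schwarz on its complement. The result is $\mathbb E\|G_J\|^2\le Ck^4\eta$.

The off-diagonal part of $G$ is four times the average of $G_J$ over all $J$. Its expected norm is therefore at most $Ck^2\sqrt\eta$. By (14) and Markov's inequality, with probability $1-o(1)$ we have $\|\Psi\|\le k^{3/4}$ and $|Ga|\ge ck^{-5/2}|a|$ for all $a$.

Finally, $\Psi$ maps the function in (11) to $Ga$. That function thus has norm at least $ck^{-13/4}|a|$, which proves (11). ∎

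### 7.6 Proof of Theorem 5.6

With probability $1-o(1)$, all of the following hold:

- $V(w^0)$ misses $\xi$, by Lemma 5.1 and symmetry.
- The conclusion of Lemma 5.5 holds at $w^0$.
- $\max_j|w_j^0|\le C$ and $|v^0|\le2$.
- The coefficient $v_0$ of $x_0$ initially has modulus at least $1/k$.

Work on this event. The iteration commutes with $\vartheta\mapsto-\vartheta$, so assume that $v_0$ is initially positive. Write

$$y^\star=\sqrt\lambda\,g,\qquad e=y_\theta-y^\star,\qquad h=\beta\sum_ja_j\sigma(w_j\cdot\tilde x).$$

A subscript $\perp$ denotes projection orthogonal to $g$.

*Step 1: estimates for $|w-w^0|\le k^{-14}$.* Let $y$ and $y^0$ be the outputs at $w$ and $w^0$ with the same $\vartheta$. Since $|\tilde x|\le2\sqrt k$,

$$\|y-y^0\|\le2k^{-27/2}\beta|a|.$$

Lemma 5.5 gives $\|y^0_\perp\|\ge k^{-4}\beta|a|$, because removing the $g$ component only changes $v$. Thus $\|y_\perp-y_\perp^0\|\le\gamma\|y^0_\perp\|$. If these vectors are nonzero, their Rayleigh quotients differ by at most $4\gamma$. By (3), $g$ dominates $V(w)$.

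The same estimates apply to $e$, which is an output with readout $a$. Together with a direct bound on $h$, they give

$$\beta|a|\le2k^4\|e\|,\qquad \|h\|\le Ck^{-119/2}|a|. \tag{16}$$

The coordinates of $\tilde x$ are orthogonal on $H$, so (6) gives

$$\|v\cdot\tilde x\|\ge|v|/2. \tag{17}$$

Finally, summing the hidden updates in (2), the path length of $w$ during one epoch is at most

$$3\alpha\beta\sqrt k\,\big(|a|+O_*(\alpha\|r\|)\big)\|r\|. \tag{18}$$

*Step 2: approach to $y^\star$.* Define

$$U(\vartheta)=\tfrac12|\vartheta|^2-\tfrac{2\lambda}3\log v_0\ \ge0 .$$

Its initial value satisfies $U_0\le3+\frac{2\lambda}3\log k$. Run the iteration until $\|e\|\le k^{-14}$ at the end of an epoch, or until $\lfloor k^{38}/\alpha\rfloor$ epochs have elapsed. We show by induction that, up to and including this time,

$$U\le U_0,\qquad|a|\le k^{-18},\qquad\text{the path of }w\text{ has length at most }k^{-18}. \tag{19}$$

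Under (19), we have $v_0\ge c/k$ and $|\vartheta|^2\le C\log k$. Hence $\|y\|\le k$ and $\|r\|\le2k^3$. By (16),

$$\langle y,g\rangle=\sqrt{3/2}\;v_0(1+\iota),\qquad|\iota|\le k^{-50}.$$

Put $N=\|y\|^2$. Since $g$ dominates $V(w)$,

$$\langle r,g\rangle=(\lambda-N)\langle y,g\rangle,\qquad\langle y,r\rangle\le N(\lambda-N)-\gamma\|y_\perp\|^2 .$$

The derivative of $U$ in the direction $\langle r,\phi\rangle$ is therefore

$$\langle y,r\rangle-\lambda(\lambda-N)(1+\iota)\le-\tfrac12(\lambda-N)^2-\gamma\|y_\perp\|^2+\tfrac12\iota^2 .$$

Because $\langle y,g\rangle>0$, we have $|\langle y,g\rangle-\sqrt\lambda|\le|N-\lambda|/\sqrt\lambda+\|y_\perp\|$. Hence $\|e\|^2\le4(N-\lambda)^2+3\|y_\perp\|^2$, and the derivative is at most $-\gamma\|e\|^2/3+\iota^2/2$. By (9), for small $\alpha$, every epoch that starts with $\|e\|>k^{-14}$ decreases $U$ by at least $\alpha k^{-37}/4$.

In one epoch, $a$ moves by at most $C\alpha k^{-60}k^{7/2}$. By (18), the same bound holds for the path length of $w$. Over $k^{38}/\alpha$ epochs these bounds sum to $Ck^{-37/2}=o(k^{-18})$. This closes the induction.

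Since $0\le U\le U_0=O(\log k)$, the time limit cannot be reached. We thus arrive at a point satisfying (19) and $\|e\|\le k^{-14}$.

*Step 3: confinement for all time.* Let $\vartheta^\star$ have $v_0=\sqrt{2\lambda/3}$ and all other entries zero. Its output is $y^\star$ for every $w$. Put $\Delta=|\vartheta-\vartheta^\star|^2$. By (16), (17) and (19), we have $\Delta\le9k^{-28}$ at the end of Step 2.

Suppose that $\Delta\le9k^{-28}$ and $|w-w^0|\le k^{-14}$. Then $\|e\|\le C\sqrt{k\Delta}\le\gamma/8$, so (8) applies. Also $\Delta=O_*(\|e\|^2)$, by (16) and (17). Since $e=(\vartheta-\vartheta^\star)\cdot\phi$, equation (9) gives, for small $\alpha$,

$$\Delta^+=\Delta+2\alpha\langle e,r\rangle+O_*(\alpha^2\|e\|^2)\le\Delta-\tfrac12\alpha\gamma\|e\|^2. \tag{20}$$

By (8), (16), (18) and (20), the path length of $w$ during this epoch is at most

$$C\alpha k^{9/2}\|e\|^2\le Ck^{27/2}(\Delta-\Delta^+).$$

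These bounds telescope. Including Step 2, the entire path of $w$ has length at most

$$k^{-18}+Ck^{-29/2}<k^{-14}.$$

Both suppositions therefore persist for all epochs, and $w$ converges. Equation (20) and $\Delta=O_*(\|e\|^2)$ give $\vartheta\to\vartheta^\star$.

The limiting output is $\sqrt\lambda\,g$. Since $g$ dominates $V(w)$ for all hidden weights near the limit, (8) shows that the limit is a local minimizer. ∎
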